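# The Statistical Cost of Aligning and Averaging in Multireference Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment-constrained alignment (MCA) estimates a signal from noisy cyclic shifts by aligning the observations, averaging them and imposing the power spectrum. We bound the large-sample accuracy of every method of this kind, whatever its alignment rule. Precisely, we treat locally unbiased estimators that are asymptotically linear in one aligned average and the empirical power spectrum, for signals of odd length $L$ with non-vanishing Fourier coefficients. As the noise tends to infinity, their mean efficiency for the Fourier phases, relative to maximum likelihood, is at most $(2+o(1))\log^2L/L$ for large $L$. For flat spectra, the fixed points of MCA near the true signal attain this constant. We also prove a lower bound on the risk at every signal-to-noise ratio up to the alignment threshold, which the same example matches within a factor $O(\log^3L)$. For well-spread spectra and bounded total signal-to-noise ratio, the phase risk of every such estimator exceeds that of bispectrum inversion by a factor of at least $L^{1-o(1)}$.

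## 1. Introduction

*Multireference alignment* (MRA) asks for a signal, given many noisy copies that have each been moved by an unknown group element. It is a standard model for cryo-electron microscopy, where a classical strategy is to estimate each pose, undo it, and average. We determine how much statistical information this strategy discards.

We observe
$$\xi_i=\sigma_{r_i}x+\tau\epsilon_i,\qquad i=1,\dots,N,$$
where $x\in\mathbb R^L$ and $(\sigma_rx)[n]=x[n-r]$. The shifts $r_i$ are uniform on $\mathbb Z_L$, the $\epsilon_i$ are standard Gaussian vectors, and all are independent. Two parameters appear throughout:
$$\lambda=\|x\|/\tau,\qquad u=\sqrt{2\log L}.$$
For random signals, $\lambda=u$ is the threshold above which individual shifts can be recovered [12]. We follow Shahverdi, Ström and Andén [1] in dividing the available methods into two families.

**Aligning Methods.** Averaging after alignment to a template is biased [3, 7], and it has long been observed to perform worse than maximum likelihood at high noise [14]. The MCA algorithm of [1] counters the bias by projecting each aligned average onto the signals with the estimated power spectrum. Its authors prove that the true signal is a critical point of the resulting population loss. In their experiments, MCA is more accurate than bispectrum inversion, and at the highest noise levels it is slightly more accurate than expectation–maximization. They do not compute its variance, and we know of no lower bound on the variance that is specific to aligning methods.

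**Non-aligning Methods.** At high noise, the optimal squared error for generic signals has order $\tau^6/N$ [11], and the signal can be recovered from its bispectrum [5]. For continuous shifts and Fourier coefficients of order one, Dou, Fan and Zhou [8] show that bispectrum inversion achieves this rate with no dependence on the dimension. Balanov, Bendory and Edidin [2] show that moment matching becomes as efficient as maximum likelihood when $\tau\to\infty$, whereas frequency marching does not. For Gaussian signals and $\lambda^2=\alpha\log L$ with $\alpha<1$, Romanov, Bendory and Ordentlich [12] prove that unknown shifts increase the sample complexity of every estimator by a factor of at least $L^{1-\alpha}$.

Here we separate the two families. We study estimators that shift each observation once, by an arbitrary rule, and depend to first order only on the aligned average and the power spectrum. The rule may even know $x$. We assume that $L$ is odd and $x$ has non-vanishing Fourier coefficients, and we let $N\to\infty$ first, as in [2]. There are two main results.

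- For large $L$ and $0<\lambda\le u$, the asymptotic squared error of such an estimator is at least $c\tau^2\Gamma/(N\log^2L)$, where
$$\Gamma=\frac{L\,e^{(u-\lambda)^2}}{\min(1,\lambda u)^4}.\tag{1.1}$$
When $\lambda^2=\alpha\log L$ with $0<\alpha\le2$, this exceeds the known-shift error by the factor $L^{(\sqrt2-\sqrt\alpha)^2-o(1)}$. The exponent equals $1-\alpha+(1-\sqrt{2\alpha})^2$.
- As $\tau\to\infty$, the mean efficiency for the phases is at most $(2+o(1))\log^2L/L$. Thus the aligned average retains the information of only about $\log^2L$ of the $(L-1)/2$ phases.

For flat spectra, the fixed points of MCA near $x$ match the first bound up to logarithms and the second with its constant. On these signals no other alignment rule improves substantially on MCA, and yet bispectrum inversion is better by a factor of nearly $L$ at high noise.

The underlying reason is that choosing one of $L$ shifts changes the density of an observation by a factor of at most $L$. We exploit this through hypercontractivity, in the manner of the level-$k$ inequalities [10], and through Gaussian decoupling [6]. The bounds of Barnes, Han and Özgür [4] on the Fisher information of quantized samples are similar in spirit. An aligned observation, however, is still a sufficient statistic, and the loss occurs only on averaging.

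Section 2 defines the class of estimators, places MCA in it, and shows that alignment removes little noise. Section 3 proves the lower bounds, Theorems 3.2 and 3.4, together with a version for several templates. Section 4 computes the risk of MCA for flat spectra and compares it with bispectrum inversion.

## 2. Preliminary Results

Let $L\ge3$ be odd, $d=(L-1)/2$ and $\omega=e^{2\pi i/L}$. We use the unitary transform $\hat y_k=L^{-1/2}\sum_ny[n]\omega^{kn}$, so that $\sigma_r$ multiplies $\hat y_k$ by $\omega^{kr}$. The power spectrum is $p(y)=(|\hat y_k|^2)_{k=1}^d$. We always assume that $x$ is *non-vanishing*, meaning $\hat x_k\ne0$ for $k\ne0$.

The *phase manifold* $\mathcal M_x$ consists of the signals with the same mean and power spectrum as $x$. (In [1] the mean is set to zero; it has no effect on template alignment.) This manifold is a $d$-torus, with tangent space
$$T=\{h:\hat h_k=i\theta_k\hat x_k,\ \theta_{-k}=-\theta_k\in\mathbb R\}$$
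at $x$. Let $\Pi$ be the orthogonal projection onto $T$. The reflection $\mathfrak R=I-2\Pi$ fixes $x$, replaces $\hat y_k$ by a unimodular multiple of $\hat y_{-k}$, and satisfies $\mathfrak R\sigma_r\mathfrak R=\sigma_{-r}$. This is the symmetry used in [1] to show that $x$ is a critical point.

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, $X_+$ for the positive part of a symmetric matrix, and $c,C$ for positive absolute constants. Norms of functions refer to the standard Gaussian measure $\gamma$. In proofs we rescale so that $\tau=1$ and $\|x\|=\lambda$.

We use two forms of Gaussian hypercontractivity [10, Chapters 9 and 11]. If $f=\sum_nf_n$ is the Hermite decomposition of $f$, and $P$ is a polynomial of degree at most $m$, then
$$\sum_ns^{2n}\|f_n\|_2^2\le\|f\|_{1+s^2}^2\quad(0\le s\le1),\qquad \|P\|_q\le(q-1)^{m/2}\|P\|_2\quad(q\ge2).\tag{2.1}$$

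### 2.1. Aligning Estimators

**Definition 2.1.** An *aligning rule* is a measurable, possibly randomized, map $A$ such that $A(\xi)$ is always a shift of $\xi$. Put $S(\xi)=(A(\xi),p(\xi))$. An *aligning scheme* at $x$ is a rule together with a linear map $B$ into $T$ such that
$$B\,\partial_h\mathbb E_xS=h\qquad\text{for all }h\in T.\tag{2.2}$$
Both $A$ and $B$ may be chosen with knowledge of $x$ and $\tau$, and they are held fixed in the derivative. An estimator $z_N$, shifted to be closest to $x$, *follows* the scheme if
$$\Pi(z_N-x)=\frac1N\sum_{i=1}^NB\big(S(\xi_i)-\mathbb E_xS\big)+o_P(N^{-1/2}).$$

Condition (2.2) is local unbiasedness. It excludes, for instance, the constant estimator $z_N=x$. By the delta method, every differentiable function of the sample mean of $S$ that is consistent near $x$ follows a scheme.

Let $\mathcal I$ be the Fisher information of one observation, restricted to $T$. The symmetry $\mathfrak R$ makes the full Fisher matrix block diagonal with respect to $T\oplus T^\perp$. Hence $\mathcal I^{-1}$ is the asymptotic covariance of the maximum likelihood estimator along $T$ [9].

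**Definition 2.2.** The *covariance*, *phase risk* and *efficiency* of a scheme are
$$V=B\operatorname{Cov}(S)B^\top,\qquad \mathcal R=\operatorname{tr}V,\qquad \operatorname{eff}=\frac1d\operatorname{tr}(\mathcal I^{-1}V^{-1}).$$

An estimator that follows the scheme satisfies $\liminf N\,\mathbb E\|z_N-x\|^2\ge\mathcal R$. The efficiency is the ratio of the maximum likelihood variance to that of the scheme, averaged over the $d$ principal directions. By the arithmetic–geometric mean inequality, the scheme needs at least $1/\operatorname{eff}$ times as many samples to reach a confidence ellipsoid of the same volume.

We now place MCA in this class. As in [1], let $\sigma(z;\xi)$ be the shift of $\xi$ closest to $z$, with ties broken in a fixed order, and let $\bar\sigma(z;\mathcal X_N)=N^{-1}\sum_i\sigma(z;\xi_i)$. Let $\mathcal M^*$ be the phase manifold given by the empirical mean and the debiased empirical power spectrum. A *fixed point of MCA* is a point $z\in\mathcal M^*$ that is nearest in $\mathcal M^*$ to $\bar\sigma(z;\mathcal X_N)$.

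**Proposition 2.3.** *Let $A=\sigma(x;\cdot)$, and define $H:T\to T$ by $Hh=\Pi\,\partial_h\mathbb E_xA$.*

1. *If $H$ is invertible, then $A$ and $B(a,p)=H^{-1}\Pi a$ form a scheme, called the MCA scheme. Every consistent sequence of fixed points follows it.*
2. *Every measurable sequence of fixed points, consistent or not, satisfies $\liminf N\,\mathbb E\min_r\|\sigma_rz_N-x\|^2\ge\mathcal R$. Here $\mathcal R$ is the risk of the MCA scheme, or $\infty$ if $H$ is singular.*
3. *If $H$ is positive definite, then minimizing the MCA loss in a small neighborhood of $x$ gives a consistent sequence of fixed points.*

The proof is in Appendix A.

### 2.2. Noise After Alignment

Put $\chi_v(y)=\exp(\langle v,y\rangle-\|v\|^2/2)$. An observation has density $\ell_x=L^{-1}\sum_r\chi_{\sigma_rx}$ with respect to $\gamma$. Suppose a rule applies $\sigma_r$ to $y$ with probability $w_r(y)$. Since $\ell_x$ is shift invariant, $A(\xi)$ has density $\rho\,\ell_x$, where $\rho(y)=\sum_rw_r(\sigma_{-r}y)$. This function satisfies
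$$\frac1L\sum_r\rho(\sigma_ry)=1,\qquad 0\le\rho\le L,\qquad\int\rho\,d\gamma=1.\tag{2.3}$$

Define $D:T\to\mathbb R^L$ by $Dh=\partial_h\mathbb E_xA$. Let $U_0$ be the least-squares affine predictor of $A(\xi)$ from $p(\xi)$, and let $\Sigma$ be the covariance of $A-U_0$. It is positive definite, because $A(\xi)$ has a density and no nonzero linear function is affine in $p$.

**Lemma 2.4.** *Let $B_1$ be the block of $B$ that acts on $A$, and put $J=D^\top\Sigma^{-1}D$. Then $B_1D=I$, $V\succeq B_1\Sigma B_1^\top$, and $V^{-1}\preceq J\preceq\mathcal I$.*

*Proof.* The vector $\mathbb E_xp$ is constant on $\mathcal M_x$, so (2.2) reads $B_1D=I$. Next, $BS$ is the sum of $B_1(A-U_0)$ and an affine function of $p$, and these are uncorrelated. This gives the second claim. Since $\Sigma\succeq DJ^{-1}D^\top$, it follows that $V\succeq J^{-1}$. Finally, the score $s_h=\partial_h\log\ell_x$ is orthogonal to the constants and to $p$. Thus $Dh=\mathbb E[(A-U_0)s_h]$, and $J\preceq\mathcal I$ is Bessel's inequality. ∎

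It remains to show that $\Sigma$ is large and $D$ is small. We begin with a decoupling inequality. For a vector field $U$ on $\mathbb R^L$, write $\delta U(y)=\langle y,U(y)\rangle-\operatorname{div}U(y)$.

**Lemma 2.5.** *If $U$ is a polynomial vector field of degree at most three and $\epsilon\sim\gamma$, then $\mathbb E\max_r\delta(\sigma_rU)(\epsilon)\le6u\|U\|_2$.*

*Proof.* Suppose first that the components of $U$ have pure Hermite degree $n$. Let $\epsilon'$ be an independent copy of $\epsilon$, so that $\epsilon_\pm=(\epsilon\pm\epsilon')/\sqrt2$ are independent. A function $f$ of Hermite degree $m$ satisfies $\mathbb E[f(\epsilon_+)\mid\epsilon]=2^{-m/2}f(\epsilon)$. Gaussian integration by parts in $\epsilon'$ therefore gives
$$\mathbb E\big[\langle\epsilon_-,\sigma_rU(\epsilon_+)\rangle\mid\epsilon\big]=2^{-(n+1)/2}\,\delta(\sigma_rU)(\epsilon).\tag{2.4}$$
Given $\epsilon_+$, the $L$ inner products on the left are centered Gaussians of variance $\|U(\epsilon_+)\|^2$. Their expected maximum is thus at most $u\|U\|_2$, and Jensen's inequality gives the bound $2^{(n+1)/2}u\|U\|_2$. For general $U$, sum over $n\le3$ and use Cauchy–Schwarz with $2+4+8+16<36$. ∎

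**Lemma 2.6.** *If $\lambda\le u$ and $\tau=1$, then every rule satisfies $\|(I-\Sigma)_+\|_F\le11u$.*

*Proof.* Let $\mu_j$ be the eigenvalues of $M_2=\mathbb EAA^\top$. By (2.3) and convexity, the relative entropy of $A(\xi)$ with respect to $\gamma$ is at most $\log L+\lambda^2/2\le u^2$. Gaussians maximize entropy for a given second moment, so
$$u^2\ge\frac12\sum_j(\mu_j-1-\log\mu_j)\ge\frac14\|(I-M_2)_+\|_F^2.\tag{2.5}$$

Next we bound $b^2=\mathbb E\|U_0\|^2$. Let $y=x+\epsilon$ be the observation with its true shift undone, and let $P_k$ project onto the frequencies $\pm k$. The variables $\|P_ky\|^2$, $1\le k\le d$, are independent and have standard deviations $\varsigma_k\ge2$. Denote their standardized versions by $q_k$. Then $U_0=v_0+\sum_{k\ge1}q_kv_k$ for fixed vectors with $\sum_{k\ge0}\|v_k\|^2=b^2$. Moreover,
$$\operatorname{div}(\sigma_rU_0)=\langle y,\sigma_rv\rangle,\qquad v=\sum_{k\ge1}\frac{2}{\varsigma_k}P_kv_k,\qquad\|v\|\le b.$$
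Regard $U_0$ as a polynomial in $\epsilon$. Since $A$ is a shift of $y$, Lemma 2.5 gives
$$b^2=\mathbb E\langle A,U_0\rangle\le\mathbb E\max_r\big[\langle x,\sigma_rU_0\rangle+\delta(\sigma_rU_0)+\langle y,\sigma_rv\rangle\big]\le(\lambda+6u+\lambda+u)\,b.$$
Hence $b\le9u$.

Now put $Z=(I-\Sigma)_+$, so that $0\preceq Z\preceq I$. From $\Sigma=M_2-\mathbb EU_0U_0^\top$ we obtain
$$\|Z\|_F^2=\operatorname{tr}Z(I-M_2)+\mathbb E\,U_0^\top ZU_0\le2u\|Z\|_F+81u^2,$$
which implies the claim. ∎

## 3. Limits of Phase Recovery

By Lemma 2.6, alignment can halve the noise variance in only $O(\log L)$ directions. We now show that the aligned average responds weakly to most changes of phase. We treat all signal-to-noise ratios up to the threshold first, and then find the sharp constant at high noise.

### 3.1. Sensitivity of the Aligned Average

**Proposition 3.1.** *For $0<\lambda\le u$, every rule satisfies*
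$$\|D\|_*\le Cu^2\min(1,\lambda u)^2\,L\,e^{-(u-\lambda)^2/2}.$$

*Proof.* Put $g(v)=\int\rho\chi_v\,d\gamma=\mathbb E\rho(v+\epsilon)$. Then $\int y\rho\chi_v\,d\gamma=g(v)v+\nabla g(v)$. Hence $D$ is the restriction to $T$ of the Jacobian
$$\frac1L\sum_r\big[g(\sigma_rx)I+Q(\sigma_rx)\big]\sigma_r,\qquad Q(v)=v\nabla g(v)^\top+\nabla^2g(v).\tag{3.1}$$
Note that $Le^{-(u-\lambda)^2/2}=e^{u\lambda-\lambda^2/2}$ and $u^2>2$.

*Case 1: $\lambda\le u/2$.* Expand $g(v)=\sum_nG_n[v^{\otimes n}]/n!$, where the tensors $G_n$ are the Hermite coefficients of $\rho$. By (2.1) and (2.3),
$$\sum_ns^{2n}\|G_n\|_F^2/n!\le L^{2s^2/(1+s^2)}.$$
By Cauchy–Schwarz, the series $a(t)=\sum_n\|G_n\|_F\,t^n/n!$ is therefore at most $L^{s^2/(1+s^2)}e^{t^2/(2s^2)}$. Choose $s^2=t/(u-t)$ when $t\le u/2$, and $s=1$ otherwise. This gives
$$a(t)\le\exp\big(ut-t^2/2+(t-u/2)_+^2\big).\tag{3.2}$$

The part of (3.1) that is homogeneous of degree $n$ in $x$ is
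$$D_n=\frac1{L\,n!}\sum_r\Big(G_n[(\sigma_rx)^{\otimes n}]\,I+n\,(\sigma_rx)\,G_n[(\sigma_rx)^{\otimes(n-1)}]^\top+G_{n+2}[(\sigma_rx)^{\otimes n}]\Big)\sigma_r.$$
The middle term is an average of rank-one matrices, so its nuclear norm is at most $n\|G_n\|_F\lambda^n/n!$.

For the other two terms we work over $\mathbb C$. Decompose $x^{\otimes n}=\sum_kX_k$ orthogonally, with $\sigma_r^{\otimes n}X_k=\omega^{-kr}X_k$. Let $(\varphi_k)$ be an orthonormal basis with $\sigma_r\varphi_k=\omega^{kr}\varphi_k$. The first and third terms send $\varphi_k$ to $G_m[X_k]\varphi_k/n!$, with $m=n$ and $m=n+2$ respectively. The nuclear norm of an operator is at most the sum of the norms of the images of an orthonormal basis. Also, since the $X_k$ are orthogonal, Cauchy–Schwarz gives $\sum_k\|G_m[X_k]\|_F\le\|G_m\|_F\lambda^n$. We conclude that $\|D_n\|_*\le c_n\lambda^n$, where
$$\sum_nc_nt^n=a(t)+ta'(t)+a''(t).$$
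The coefficients of $a$ are nonnegative, so $a(t+1/u)\ge a(t)+a'(t)/u+a''(t)/(2u^2)$. With (3.2), this yields
$$\sum_nc_nt^n\le2u^2a(t+1/u)\le Cu^2e^{ut-t^2/2}\qquad(0\le t\le u/2).\tag{3.3}$$
Taking $t=\lambda$ proves the claim when $\lambda\ge1/u$.

Suppose instead that $\lambda<1/u$. The terms of $\ell_x$ of degree at most two in $x$ depend only on the mean and power spectrum of $x$. Thus $D_0$ and $D_1$ vanish on $T$, and (3.3) gives
$$\|D\|_*\le\sum_{n\ge2}c_n\lambda^n\le(\lambda u)^2\sum_nc_nu^{-n}\le Cu^2(\lambda u)^2.$$

*Case 2: $u/2\le\lambda\le u$.* The numbers $\pi_r=g(\sigma_rx)/L$ sum to one. Put $q=u/\lambda\in[1,2]$. Jensen's inequality for the probability measure $\rho\,d\gamma$, followed by (2.3), gives
$$\frac1L\sum_rg(\sigma_rx)^q\le\frac1L\sum_r\int\rho\,\chi_{\sigma_rx}^q\,d\gamma=\int\chi_x^q\,d\gamma=e^{q(q-1)\lambda^2/2}.$$
Therefore
$$\|\pi\|_{\ell^2}\le\|\pi\|_{\ell^q}\le L^{1/q-1}e^{(q-1)\lambda^2/2}=e^{-(u-\lambda)^2/2}.$$
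The first part of (3.1) is $\sum_r\pi_r\sigma_r$. Its Frobenius norm is $\sqrt L\|\pi\|_{\ell^2}$, so its nuclear norm is at most $Le^{-(u-\lambda)^2/2}$.

For the second part, let $\|W\|_F=1$ and $\|v\|=\lambda$. Hölder's inequality with exponents $8/7$ and $8$, together with (2.1), gives
$$\langle W,Q(v)\rangle=\mathbb E\big[\rho(v+\epsilon)(v^\top W\epsilon+\epsilon^\top W\epsilon-\operatorname{tr}W)\big]\le CuL^{1/8}g(v)^{7/8}.$$
Averaging over $v=\sigma_rx$ and using concavity, we find that this part has Frobenius norm at most $CuL^{1/8}$. Its nuclear norm is thus at most $CuL^{5/8}$. This suffices, because $Le^{-(u-\lambda)^2/2}\ge L^{3/4}$ and $\lambda u\ge1$ in the present case. ∎

**Theorem 3.2.** *There are absolute constants $c>0$ and $L_0$ with the following property. Let $L\ge L_0$ be odd, let $x$ be non-vanishing, and let $0<\lambda\le u$. Then every aligning scheme satisfies*
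$$\mathcal R\ge\frac{c\,\tau^2\,\Gamma}{\log^2L},$$
*with $\Gamma$ as in (1.1). The same lower bound holds for $\liminf N\,\mathbb E\min_r\|\sigma_rz_N-x\|^2$ whenever the $z_N$ are fixed points of MCA.*

*Proof.* Let $E$ be the span of the eigenvectors of $\Sigma$ with eigenvalue below $1/2$. By Lemma 2.6, $\dim E\le484u^2$. For large $L$, the space $T'=\{h\in T:Dh\perp E\}$ therefore has dimension $d'\ge d/2$.

Take a singular value decomposition $Dh_j=s_jw_j$ of $D$ on $T'$. Then $\Sigma\succeq\frac12\sum_jw_jw_j^\top$, and $B_1D=I$ gives $B_1w_j=h_j/s_j$. By Lemma 2.4 and convexity,
$$\mathcal R\ge\frac12\sum_{j=1}^{d'}s_j^{-2}\ge\frac{d'^3}{2\|D\|_*^2}.$$
Now apply Proposition 3.1. The last claim follows from Proposition 2.3(2). ∎

### 3.2. Low-SNR Regime – The Sharp Constant

At high noise the scores for the phases become cubic polynomials. Let $\mathcal C$ be the space of real polynomials $f$ with $f\circ\mathfrak R=-f$ that are linear combinations of the monomials
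$$\hat y_k\hat y_l\hat y_m,\qquad k+l+m=0,\quad k,l,m\ne0.$$
No such monomial contains both a variable $\hat y_j$ and its conjugate $\hat y_{-j}$. Hence these monomials have pure Hermite degree three, and distinct ones are orthogonal. They are also shift invariant.

**Lemma 3.3.** *If the components of $U$ lie in $\mathcal C$, then*
$$\mathbb E\max_r\langle\epsilon,\sigma_rU(\epsilon)\rangle\le(\log L+25u)\,\|U\|_2.$$

*Proof.* Assume $\|U\|_2=1$ and write $\partial_k=\partial/\partial\hat y_k$. For $k\ne0$, decompose the $k$th Fourier component of $U$ as
$$\hat U_k=F_k+\alpha_k\hat y_k^2\hat y_{-2k}+(\text{monomials without }\hat y_k),$$
where $F_k$ collects the monomials that contain $\hat y_k$ exactly once. Since $\operatorname{div}(\sigma_rU)=\sum_{k\neq0}\omega^{kr}\partial_k\hat U_k$, we have
$$\langle y,\sigma_rU\rangle=\delta(\sigma_rU)+Y_r+Y_r',\tag{3.4}$$
where
$$Y_r=\sum_{k\neq0}\omega^{kr}\partial_kF_k,\qquad Y_r'=\sum_{k\neq0}\omega^{kr}n_k\alpha_k\hat y_k\hat y_{-2k}.$$
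Here $n_k=3$ if $3k=0$, and $n_k=2$ otherwise. Both sums are real, because the terms $k$ and $-k$ are conjugate.

The first term of (3.4) contributes at most $6u$, by Lemma 2.5. For the third term, define a real linear field $\Psi$ by $\hat\Psi_{-k}=n_k\alpha_k\hat y_{-2k}$ and $\hat\Psi_0=0$. It satisfies $\|\Psi\|_2\le3$, and all its shifts are divergence free. Thus $Y_r'=\delta(\sigma_{-r}\Psi)$, which contributes at most $18u$.

The main term is $Y_r$. Since $\hat U_k$ is odd under $\mathfrak R$, the part of $\hat U_k$ that contains $\hat y_{-k}$ exactly once is $-F_k\circ\mathfrak R$. This part is orthogonal to $F_k$ and has the same norm. Consequently
$$\|\partial_kF_k\|_2^2=\|F_k\|_2^2\le\tfrac12\|\hat U_k\|_2^2.$$
The quadratic $\partial_kF_k$ involves only products $\hat y_l\hat y_m$ with $l+m=-k$. These quadratics are therefore centered and mutually orthogonal, so $\|Y_r\|_2^2\le1/2$.

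After diagonalization, $Y_r=\sum_jb_j(Z_j^2-1)$ with independent standard normals $Z_j$ and $\sum_jb_j^2\le1/4$. For $0<t<1$ it follows that
$$\log\mathbb Ee^{tY_r}\le\sum_j\frac{t^2b_j^2}{1-2t|b_j|}\le\frac{t^2}{4(1-t)}.$$
Hence
$$\mathbb E\max_rY_r\le\inf_{0<t<1}\Big[\frac{\log L}t+\frac t{4(1-t)}\Big]=\log L+\sqrt{\log L}.$$
Adding the three contributions proves the lemma. ∎

**Theorem 3.4.** *For every odd $L\ge3$ and every non-vanishing $x$,*
$$\limsup_{\tau\to\infty}\ \sup_{\text{aligning schemes}}\operatorname{eff}\ \le\ \frac{(\log L+36u)^2}{d}.$$
*The right side equals $(2+o(1))\log^2L/L$ as $L\to\infty$.*

*Proof.* Normalize $\|x\|=1$ and consider the signal $\lambda x$, with $\tau=1$ and $\lambda\to0$. The space $T$ does not depend on $\lambda$. Let $h\in T$ have $\hat h_k=i\theta_k\hat x_k$. Taylor's formula gives $\partial_h\ell_{\lambda x}=\lambda^2f_h+O(\lambda^3e^{C\|y\|})$, where
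$$f_h(y)=-\frac i6\sum_{k+l+m=0}(\theta_k+\theta_l+\theta_m)\,\overline{\hat x_k\hat x_l\hat x_m}\;\hat y_k\hat y_l\hat y_m.$$
Terms with a zero index vanish, and $f_h$ is odd under $\mathfrak R$ because $\mathfrak Rx=x$ and $\mathfrak Rh=-h$. So $f_h\in\mathcal C$. The map $h\mapsto f_h$ is injective, since $\sum_l(\theta_k+\theta_l+\theta_{-k-l})=L\theta_k$.

We have $\ell_{\lambda x}\ge e^{-\lambda\|y\|-\lambda^2/2}$ and $\rho\le L$. Dominated convergence therefore gives, uniformly over rules,
$$\lambda^{-4}\langle h,\mathcal Ih\rangle=\|f_h\|_2^2+o(1),\qquad\lambda^{-2}Dh=\int y\,\rho f_h\,d\gamma+o(1).$$
Choose an orthonormal basis $f_1,\dots,f_d$ of $\{f_h:h\in T\}$. Put $v_j=\int y\rho f_j\,d\gamma$ and $U=\sum_jf_jv_j$. Then
$$\operatorname{tr}(D\mathcal I^{-1}D^\top)=\|U\|_2^2+o(1).$$
On the other hand, (2.3) and the shift invariance of $U$ give
$$\|U\|_2^2=\int\rho\,\langle y,U\rangle\,d\gamma\le\mathbb E\max_r\langle\sigma_r\epsilon,U(\epsilon)\rangle.$$
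By Lemma 3.3, $\|U\|_2\le\log L+25u$.

It remains to account for $\Sigma$. Put $K=\Sigma^{-1/2}D\mathcal I^{-1}D^\top\Sigma^{-1/2}$. Lemma 2.4 shows that $0\preceq K\preceq I$ and $d\cdot\operatorname{eff}\le\operatorname{tr}K$. In particular $\|K\|_F^2\le\operatorname{tr}K$, so Lemma 2.6 gives
$$\operatorname{tr}K=\operatorname{tr}\Sigma K+\operatorname{tr}(I-\Sigma)K\le\|U\|_2^2+o(1)+11u\sqrt{\operatorname{tr}K}.\tag{3.5}$$
Hence $\sqrt{\operatorname{tr}K}\le\log L+36u+o(1)$. ∎

### 3.3. Several Templates and Class Averages

One could try to recover the lost information by keeping many averages. Suppose that the rule also returns a label $\iota\in\{1,\dots,n\}$. Replace $S$ in Definitions 2.1 and 2.2 by the class counts and class sums,
$$S'=\big(\mathbf 1\{\iota=j\}\,\psi(A)\big)_{j\le n},\qquad\psi(y)=(1,y).$$
The empirical power spectrum is not part of $S'$, but the true one may still be used.

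**Proposition 3.5.** *Fix such a rule as a function of $\xi/\tau$. Every scheme based on $S'$ satisfies $\limsup_{\tau\to\infty}\operatorname{eff}\le C\log^4(nL)/L$.*

*Proof.* Under pure noise, let class $j$ have probability $\pi_j>0$, and let $A$ have conditional density $\rho_j\le L/\pi_j$. Put $\Lambda=\log(L/\pi_j)$. Hölder's inequality with exponent $2\Lambda$ and (2.1) give
$$\Big|\int P\rho_j\,d\gamma\Big|\le C\Lambda^{m/2}\|P\|_2\qquad(\deg P\le m\le6).\tag{3.6}$$
With $f=(f_1,\dots,f_d)$ as in the preceding proof, define
$$M_j=\int\psi\psi^\top\rho_j\,d\gamma,\qquad W_j=\int\psi f^\top\rho_j\,d\gamma,\qquad K_j=M_j^{-1/2}W_jW_j^\top M_j^{-1/2}.$$
As in Lemma 2.4, $d\cdot\operatorname{eff}$ is at most the total squared norm of the projections of $d$ orthonormal phase scores onto the span of $S'$. This quantity tends to $\sum_j\pi_j\operatorname{tr}K_j$.

We need three estimates. First, (2.4) and (3.4) show that $\|\langle y,U\rangle\|_2\le C\|U\|_2$ when $U$ has components in $\mathcal C$. By duality and (3.6), $\|W_j\|_F\le C\Lambda^2$. Second, Bessel's inequality and (3.6) give $\|K_j\|_{\rm op}\le\|\int ff^\top\rho_j\,d\gamma\|_{\rm op}\le C\Lambda^3$. Third, the entropy argument of (2.5), with (3.6) for the mean, gives $\|(I-M_j)_+\|_F\le C\sqrt\Lambda$.

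As in (3.5), we obtain $\operatorname{tr}K_j\le C\Lambda^4+C\Lambda^2\sqrt{\operatorname{tr}K_j}$, so $\operatorname{tr}K_j\le C\Lambda^4$. Finally, $\sum_j\pi_j\log^4(L/\pi_j)\le\log^4(e^3nL)$, because $\log^4$ is concave on $[e^3,\infty)$. ∎

The aligned averages for $t$ templates are linear functions of $S'$ if the label records the $t-1$ relative shifts. Then $n=L^{t-1}$, so the limiting efficiency tends to zero whenever $t=o(L^{1/4}/\log L)$.

## 4. Attaining the Bounds

### 4.1. MCA on Flat Spectra

Call $x$ *flat* if $|\hat x_k|$ does not depend on $k$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\eta=\phi/\Phi$. Then $\eta'(t)=-\eta(t)(t+\eta(t))$ lies in $(-1,0)$, and $\eta$ is convex [13]. Let $M_\lambda$ be the maximum of $L$ independent normal variables of variance one, one with mean $\lambda$ and the others with mean zero.

**Theorem 4.1.** *Let $L\ge3$ be odd and let $x\neq0$ be flat. Then $H=\kappa I$, where*
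$$\kappa=\int_0^\lambda(\lambda-s)\,\mathbb E\big[-\eta'(M_\lambda-s)\big]\,ds>0.$$
*In particular, MCA has a consistent sequence of fixed points. Its scheme satisfies $\mathcal R\le C\tau^2\Gamma\log L$ for $0<\lambda\le u$, and*
$$\lim_{\tau\to\infty}\operatorname{eff}=\frac{L\beta^2}{2(1-\beta)},\qquad\beta=\frac{L\,(\mathbb EM_0^2-1)}{(L-1)(L-2)}.\tag{4.1}$$
*This limit equals $(2+o(1))\log^2L/L$ as $L\to\infty$.*

*Proof.* An orthogonal circulant matrix commutes with the shifts and preserves the noise, so we may take $x=\lambda e_0$. Then $T$ consists of the odd vectors, and $A$ moves the largest entry of $y=x+\epsilon$ to position zero. If that entry has index $r$, then $\langle A,h\rangle=\langle y,\sigma_rh\rangle$. For $h,h'\in T$,
$$\langle h,Hh'\rangle=\mathbb E\big[\langle A,h\rangle\langle y,h'\rangle\big].$$

Condition on the index $r$ and the value $t$ of the maximum. Put
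$$F(t)=\Phi(t)^{L-1}\Phi(t-\lambda),\qquad\Delta(t)=\eta(t-\lambda)-\eta(t)\in[0,\lambda].$$
The pair $(r,t)$ has density $F\cdot(\eta+\Delta\mathbf 1_{r=0})$. The other entries are conditionally independent truncated normals. Those outside $\{0,r\}$ have mean $-\eta$ and variance $1+\eta'$. If $r\ne0$, then $y[0]$ has mean $-\eta+\lambda-\Delta$ and variance $1+\eta'+\Delta'$.

Odd vectors sum to zero and vanish at position zero. The conditional means of $\langle y,\sigma_rh\rangle$ and $\langle y,h'\rangle$ are therefore $-(\lambda-\Delta)h[r]$ and $(t+\eta)h'[r]$. Their conditional covariance is $(1+\eta')\langle\sigma_rh,h'\rangle$. Summing over $r$ and using $\sum_r\sigma_rh=0$, we get $H=\kappa I$ with
$$\kappa=\int F\big[(1+\eta')\Delta+\eta'(\lambda-\Delta)\big]dt=\int F\,(\Delta+\lambda\eta')\,dt.$$
Now $\Delta+\lambda\eta'=\int_0^\lambda(\lambda-s)\eta''(t-s)\,ds$, and $F$ is the distribution function of $M_\lambda$. Tonelli's theorem gives the stated formula.

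The same conditioning shows that $\Pi A$ is centered, with covariance $\nu I$ on $T$, where
$$\nu=1+\mathbb E\eta'(M_\lambda)+\int F\eta\,\big[\Delta'+(\lambda-\Delta)^2\big]dt.$$
Thus $V=(\nu/\kappa^2)I$. Since $\int F\eta\,dt\le1/(L-1)$, we have $\nu\le C$ for $\lambda\le u$.

We next bound $\kappa$ from below for $\lambda\le u$. We have $F(u)\ge1/4$. The function $-\eta'$ is decreasing, and $-\eta'(t)\ge c(1+t)\phi(t)$ for $t\ge0$. Put $w=1+u-\lambda$ and restrict the integral for $\kappa$ to $\lambda-s\le\min(\lambda,1/w)$. This gives
$$\kappa\ge c\min(\lambda^2w,1/w)\,e^{-(u-\lambda)^2/2}\ge\frac cu\min(1,\lambda u)^2e^{-(u-\lambda)^2/2}.$$
The last step uses $1\le w\le2u$, and $w\ge u$ when $\lambda\le1$. Hence $\mathcal R=d\nu/\kappa^2\le Cu^2\Gamma$.

Finally let $\lambda\to0$, and put $\beta=-\mathbb E\eta'(M_0)$. Then $\kappa\sim\beta\lambda^2/2$ and $\nu\to1-\beta$. For the unit impulse,
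$$f_h=\frac1{2L}\sum_r(y[r]^2-1)\langle\sigma_rh,y\rangle,\qquad\|f_h\|_2^2=\frac{\|h\|^2}{2L}.$$
So $\mathcal I\sim\lambda^4I/(2L)$, and the efficiency tends to $L\beta^2/(2(1-\beta))$. With $I_3=\int\phi^3\Phi^{L-3}dt$, integration by parts gives
$$\beta=\tfrac12L^2I_3,\qquad\mathbb EM_0^2-1=\tfrac12L(L-1)(L-2)I_3.$$
This proves (4.1). The asymptotic form follows from $\mathbb EM_0^2\sim2\log L$. ∎

**Example 4.2.** The constants in Section 3 make those bounds informative only for large $L$, but (4.1) is exact. For $L=41$, a length used in [1], $\mathbb EM_0^2\approx4.9$ and the limiting efficiency on a flat signal is about $1/4$.

### 4.2. Comparison with Bispectrum Inversion

The next statement is a large-sample version, for cyclic shifts, of [8, Theorem 4.1]. We include the short proof. As before, phase risk means the trace of the limiting covariance of $\sqrt N\,\Pi(z_N-x)$.

**Proposition 4.3.** *Suppose that $|\hat x_k|^2\ge\|x\|^2/(K_0L)$ for all $k\ne0$, where $K_0\ge1$. There is an estimator based on the first three empirical moments whose phase risk is at most $C\tau^2(K_0L+K_0^3L^2/\lambda^4)$.*

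*Proof.* For $k,l,k+l\ne0$, put $b_{kl}(y)=\hat y_k\hat y_l\hat y_{-k-l}$. Its sample mean $b_{kl}^*$ is unbiased for $b_{kl}(x)$. A change of phases that preserves all $b_{kl}$ is a character of $\mathbb Z_L$, that is, a shift. A least-squares fit of $b^*$ over $\mathcal M^*$ therefore gives a consistent pilot $\tilde z$, with phase errors $\theta_k\to0$ after shifting.

Add $L^{-1}\sum_{l\ne0,-k}\arg(b_{kl}^*/b_{kl}(\tilde z))$ to the $k$th phase of $\tilde z$. Since $\sum_{l\neq 0,-k}(\theta_k+\theta_l+\theta_{-k-l})=L\theta_k$, the error of the pilot cancels. With probability tending to one, the new error is $L^{-1}\sum_l\arg(b_{kl}^*/b_{kl}(x))$. To first order, this is the sample mean of
$$\operatorname{Im}\frac1L\sum_{l\ne0,-k}(1+\zeta_k)(1+\zeta_l)(1+\zeta_{-k-l}),\qquad\zeta_k=\hat\epsilon_k/\hat x_k.$$
Here $\mathbb E|\zeta_k|^2\le s:=K_0L/\lambda^2$. Expand the product. The term $\zeta_k$ has variance at most $s$. In each of the other nonconstant sums, the summands are orthogonal apart from the pairing $l\leftrightarrow-k-l$. The total variance is thus at most $C(s+s^3/L)$. Multiplying by $|\hat x_k|^2$ and summing over $k$ finishes the proof. ∎

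Dividing the bound of Theorem 3.2 by this one gives the separation.

**Corollary 4.4.** *Under the assumptions of Theorem 3.2 and Proposition 4.3, the phase risk of every aligning scheme is at least*
$$\frac{c\,e^{(u-\lambda)^2}}{K_0^3\,L\log^4L}$$
*times that of the bispectrum estimator. For fixed $K_0$, this factor is $L^{1-o(1)}$ when $\lambda^2=o(\log L)$. It is at least a positive power of $L$ when $\lambda^2\le\alpha\log L$ for a fixed $\alpha<3-2\sqrt2$ and $L$ is large.*

For instance, let all Fourier magnitudes have order one and let $\tau\ge u\|x\|$. Bispectrum inversion then has phase risk $O(\tau^6)$, while every aligning scheme has phase risk at least $c\,\tau^6L/\log^4L$.

## 5. Conclusion and Outlook

We have bounded the large-sample accuracy of aligning and averaging, uniformly over alignment rules and non-vanishing signals of odd length. On flat spectra, MCA essentially attains these bounds, so its inefficiency at high noise cannot be repaired by a better template or by processing the aligned average differently. Our results concern $N\to\infty$ and do not contradict the finite-sample experiments of [1]. They do show that the advantage over bispectrum inversion reported there is reversed, by a factor of nearly $L$, for long signals with well-spread spectra at high noise.

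Two questions remain. The first is how many templates are needed to reach constant efficiency; we do not expect the bound $L^{1/4}/\log L$ from Proposition 3.5 to be sharp. The second is whether similar bounds hold outside Definition 2.1. Natural candidates are methods that weight a few shifts per observation, methods that synchronize all observations jointly, and projection matching in cryo-electron microscopy.

## Appendix A. Proof of Proposition 2.3

For $z$ near $x$, let $\Pi_z$ be the projection onto the tangent space of $\mathcal M_z$ at $z$, and put
$$\Theta(z,x')=\Pi_z\,\mathbb E_{x'}\sigma(z;\xi).$$
We first linearize this population map and then its empirical version.

Up to a constant vector, $z=C_zx$ for an invertible circulant matrix $C_z$ that depends smoothly on $z$. The cone on which $\sigma(z;\cdot)$ applies a given shift is the preimage under $C_z^\top$ of the corresponding cone for $x$. A change of variables thus expresses $\Theta$ through Gaussian integrals over fixed cones, so $\Theta$ is smooth.

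Let $x'(z)\in\mathcal M_x$ have the same phases as $z$. The reflection $I-2\Pi_z$ fixes both $z$ and $x'(z)$ and normalizes the shifts. It therefore fixes the expected aligned observation, which gives $\Theta(z,x'(z))=0$. The derivative of $x'(z)$ at $x$ is $\Pi$, so differentiating this identity yields
$$\Theta(z,x)=-H\Pi(z-x)+o(\|z-x\|).\tag{A.1}$$

Each coordinate of $\sigma(z;\cdot)$ is a sum of $L$ fixed linear functions, each multiplied by the indicator of an intersection of $L-1$ half-spaces. These functions form a Donsker class, for any order of breaking ties. The map $z\mapsto\sigma(z;\cdot)$ is continuous at $x$ in mean square, because ties for $x$ have probability zero. By [15, Lemma 19.24], these two properties imply that the centered and scaled empirical process changes by $o_P(1)$ when $x$ is replaced by any random $z_N\to x$ in probability. With (A.1), this gives
$$\Pi_{z_N}\bar\sigma(z_N;\mathcal X_N)=Z_N-H\Pi(z_N-x)+o_P\big(N^{-1/2}+\|z_N-x\|\big),\tag{A.2}$$
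where $Z_N=N^{-1}\sum_i\Pi(A(\xi_i)-\mathbb E_xA)$. The left side vanishes at a fixed point. Since $A(\xi)$ has a density, $\sqrt NZ_N$ converges to a nondegenerate Gaussian on $T$.

*Part (1).* The mean and power spectrum of $z_N$ have errors $O_P(N^{-1/2})$, and their derivative is injective on $T^\perp$ and zero on $T$. Hence $(I-\Pi)(z_N-x)=O_P(N^{-1/2})+o_P(\|z_N-x\|)$. Together with (A.2) and the invertibility of $H$, this gives $z_N-x=O_P(N^{-1/2})$. Then $\Pi(z_N-x)=H^{-1}Z_N+o_P(N^{-1/2})$. Condition (2.2) holds by the definition of $H$.

*Part (2).* Shift $z_N$ to be closest to $x$. Fix $R>0$, and let $E_N$ be the event $\sqrt N\|z_N-x\|\le R$. Apply (A.2) to the sequence that equals $z_N$ on $E_N$ and $x$ elsewhere. On $E_N$ we obtain
$$H\sqrt N\,\Pi(z_N-x)=\sqrt NZ_N+o_P(1).$$
If $H$ is singular, this forces $\mathbb P(E_N)\to0$. Otherwise,
$$\sqrt N\|z_N-x\|\ge\min\big(R,\|H^{-1}\sqrt NZ_N\|\big)-o_P(1).$$
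In both cases the claim follows by taking second moments and letting $N\to\infty$ and then $R\to\infty$.

*Part (3).* Minimizing the MCA loss on $\mathcal M^*$ is the same as maximizing $\mathcal F_N(z)=N^{-1}\sum_i\max_r\langle\sigma_r\xi_i,z\rangle$. The expectation of $\mathcal F_N$ has gradient $\mathbb E_x\sigma(z;\xi)$, as shown in [1]. By (A.1), it has a strict local maximum on $\mathcal M_x$ at $x$.

Let $z_N$ maximize $\mathcal F_N$ over the intersection of $\mathcal M^*$ with a sufficiently small closed ball around $x$. The law of large numbers holds uniformly on this ball, and $\mathcal M^*$ converges to $\mathcal M_x$. So $z_N\to x$ almost surely, and $z_N$ eventually lies in the interior of the ball.

Finally, $\mathcal F_N(z)\ge\langle\bar\sigma(z_N;\mathcal X_N),z\rangle$ for all $z$, with equality at $z_N$. Thus $z_N$ is a local maximum of this linear function on $\mathcal M^*$. On a product of circles such a maximum is global, which means that $z_N$ is a fixed point. ∎
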